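\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prob}{Problem}
\newtheorem*{openq}{Open Question}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\PN}{P^{\otimes N}}
\newcommand{\sD}{\mathsf D}
\newcommand{\sB}{\mathsf B}
\newcommand{\bi}{{\bar\imath}}
\newcommand{\bj}{{\bar\jmath}}
\newcommand{\term}[1]{\textbf{#1}}

\title{Many-Copy Causal Compatibility:\\ A Strong Converse for All Structures without Confounded Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests of causal compatibility presuppose that each sample comes from a separate run of the causal mechanism. We ask what remains of their verdicts when the mechanisms may process $N$ samples collectively and the causal assumptions may fail by $o(N)$ bits. Observed variables are categorical and latent variables are unrestricted. Suppose that no directed path joins two variables of the same district, as is the case in the triangle and in every other correlation scenario. We prove that, for every incompatible distribution $P$, the overlap of $\PN$ with every collective model is exponentially small, and that reproducing $\PN$ requires a violation of the Markov condition linear in $N$. For correlation scenarios the exponent is explicit and independent of the alphabets. The graphical condition is sharp once each variable is given an instrument: every other structure then admits an incompatible $P$ whose tensor powers are exponentially close to compatible. In the instrumental scenario, the required violation per sample is exactly the violation of the entropic instrumental inequality. For general structures, a reduction from a problem recently shown to be undecidable proves that no algorithm decides whether this rate vanishes. The strong converse rests on a form of inflation that applies to dependent sources.
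\end{abstract}

\section{Introduction}

A \term{causal structure} is a directed acyclic graph whose vertices are random variables, some observed and some latent. It expresses the hypothesis that each variable is generated from its parents alone. The \term{causal compatibility problem} asks whether this hypothesis can account for a given distribution $P$ of the observed variables. Navascu\'es and Wolfe~\cite{NW} proved that the inflation technique of Wolfe, Spekkens and Fritz~\cite{WSF} answers this question completely for categorical observations: every incompatible $P$ fails some finite inflation test.

Such a test refutes an explanation of one sample. The object that calls for an explanation, however, is a record of $N$ samples, with distribution $\PN$. Samples that look independent need not have been produced separately. Units in a study may interfere with each other, and devices in a network may have memory. Moreover, exact independence of the sources is hard to justify over a long experiment. A dependence of $o(N)$ bits is negligible per sample, yet it can make the joint law of the sources almost singular to the product of its marginals. We call the question of whether such explanations exist the \term{many-copy causal compatibility problem}.

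Several lines of work touch on this problem. Partially dependent sources in a single round are studied in Refs.~\cite{SBB,Chaves21}, and memory attacks on network tests in Ref.~\cite{WBN}. Entropic constraints~\cite{Fritz,Chaves14} are additive over samples, but they do not detect every incompatible distribution. For a single source shared by separated parties, the relevant results are the parallel repetition theorems. The two-player case is due to Raz~\cite{Raz} and, in concentration form, to Rao~\cite{Rao}. Exponential decay was recently obtained for multiplayer XOR games~\cite{BM} and then for all multiplayer games; see Ref.~\cite{Expo}. These theorems concern linear figures of merit. They cannot see the independence of several sources, because every distribution is a mixture of compatible ones.

Our main result is that many-copy compatibility coincides with ordinary compatibility whenever the structure has no \term{confounded path}. By this we mean a directed path whose two ends are also linked by a chain of latent common causes. For such structures, every incompatible $P$ has a positive cost per sample, and below that cost any simulation of $\PN$ fails exponentially badly (Theorems~\ref{thm:corr} and~\ref{thm:main}, Corollary~\ref{cor:sc}). In particular, classically simulating $N$ copies of any nonlocal triangle distribution, such as that of Ref.~\cite{Renou}, takes $\Omega(N)$ bits of communication or of dependence among the sources.

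Confounded paths are a real obstruction. If the first vertex of such a path has an instrument, collective mechanisms can imitate an incompatible distribution with exponentially small error (Theorem~\ref{thm:dich}). We solve the many-copy problem for the instrumental scenario (Theorem~\ref{thm:inst}) and, using a theorem of Yashfe~\cite{Yashfe}, show that it is undecidable in general (Theorem~\ref{thm:undec}).

From Ref.~\cite{NW} we take the idea of reading a compatible model off an inflated array and measuring its error with a quadratic function. Two other steps of that work must be replaced. Inflation takes independent copies of independent sources, and our sources are dependent. Unpacking lists the responses of a variable to each value of its parents, and our responses depend on all $N$ samples at once.

Section~\ref{sec:def} defines the problem and explains the meaning of the associated rate. Section~\ref{sec:infl} constructs inflations of dependent sources, and Section~\ref{sec:corr} applies them to correlation scenarios. Section~\ref{sec:gen} treats general structures, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

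\section{Preliminary Definitions}\label{sec:def}

A causal structure $\G$ has observed variables $X_v$, with finite alphabets $\mathcal X_v$, and latent variables $U_1,\dots,U_L$. We take the latent variables to be roots, which loses no generality~\cite{Evans}. We write $\pa(v)$ for the observed parents of $v$ and $L_v$ for the indices of its latent parents. A \term{model} is a distribution
\[
q(u,x)=\prod_{l}q_l(u_l)\prod_v q_v(x_v\mid x_{\pa(v)},u_{L_v}),
\]
and its observed marginal $Q$ is called \term{compatible} with $\G$. By Ref.~\cite{RGW}, latent alphabets of bounded finite size suffice. The compatible set is therefore compact, and so is the set of conditional distributions that a network with finitely many inputs can produce. Giving a private latent parent to a vertex changes neither set. Once every vertex has a latent parent, its private randomness can be stored there, so that all responses become deterministic.

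A \term{correlation scenario}~\cite{Fritz} is a structure in which every observed vertex has a latent parent and no observed parent. A \term{district} is a connected component of the observed vertices under the relation of sharing a latent parent. A \term{confounded path} is a directed path between two distinct vertices of the same district. Correlation scenarios, networks with possibly correlated settings, and latent-free graphs have no confounded path. The \term{instrumental scenario}~\cite{Pearl}, $X\to A\to B$ with a latent parent common to $A$ and $B$, has one.

Logarithms are natural, $D$ is the relative entropy, and $[n]=\{1,\dots,n\}$. The \term{overlap} of two distributions is $\sum_x\min\{P(x),Q(x)\}$, and their total variation distance is one minus the overlap. We use Pinsker's inequality and the following consequence of the chain rule, where $R_t$ is the $t$-th marginal of $R$:
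\begin{equation}\label{eq:super}
D(R\,\|\,\rho_1\otimes\dots\otimes\rho_N)\ge\sum_{t=1}^N D(R_t\,\|\,\rho_t).
\end{equation}

\subsection{The many-copy problem and its rate}

Let $\C_N$ be the set of distributions compatible with $\G$ when the alphabet of $v$ is $\mathcal X_v^N$. In such a \term{collective model}, each vertex reads the entire strings of its parents before writing its own. Define
\[
D_N(P)=\min_{Q\in\C_N}D(\PN\|Q),\qquad
r_\G(P)=\lim_{N\to\infty}\frac{D_N(P)}N=\inf_N\frac{D_N(P)}N .
\]
The limit exists and equals the infimum because $D_N$ is subadditive. The quantity $D_1$ is the analogue of the statistical strength of a Bell test~\cite{DGG}.

\begin{prob}\term{Many-Copy Causal Compatibility}\\
\textsc{Input:} A causal structure $\G$ and a distribution $P$ of its observed variables.\\
\textsc{Output:} Whether $r_\G(P)=0$.
\end{prob}

This formulation already allows the causal assumptions to fail. For any joint law $\nu$ of finitely-valued latent variables and observed strings, define its \term{Markov defect} as
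\begin{equation}\label{eq:defect}
\Delta(\nu)=\min_{q\text{ a model}}D(\nu\|q)
=\sum_{w}I_\nu(w\,;\text{predecessors of }w\mid\text{parents of }w).
\end{equation}
The sum runs over all vertices in a topological order, and the minimum is attained by the conditional distributions of $\nu$ itself. If dependence among the sources is the only violation, $\Delta$ is their total correlation. If $\nu$ has observed marginal $\PN$, then $D(\nu\|q)\ge D(\PN\|Q)$, with equality for $\nu(u,x)=\PN(x)q(u|x)$. Hence
\begin{equation}\label{eq:var}
D_N(P)=\min\{\Delta(\nu):\ \nu\text{ has observed marginal }\PN\}.
\end{equation}

The defect also has a version for an individual record $x$. With $K$ denoting prefix Kolmogorov complexity in nats, put
\[
\Delta^{\rm alg}(x)=\min_{u_1,\dots,u_L}\Big[\sum_lK(u_l)+\sum_vK(x_v\mid x_{\pa(v)},u_{L_v})-K(u,x)\Big],
\]
where the $u_l$ range over all finite binary strings. The bracket measures the violation of the algorithmic Markov condition of Janzing and Sch\"olkopf~\cite{JS}, except that we condition on the parent strings rather than on their shortest programs.

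The next theorem shows that $r_\G$ is a sharp threshold. It is proved by standard methods in Appendix~\ref{app:rate}.

\begin{theo}\label{thm:rate}
Let $\G$ and $P$ be arbitrary, and write $\mathcal A_s(Q)=\{x:Q(x)\ge e^{-sN}\PN(x)>0\}$.
\begin{enumerate}
\item[(a)] If $s<r_\G(P)$, there is $c>0$ such that $\PN(\mathcal A_s(Q))\le e^{-cN}$ for all $N$ and all $Q\in\C_N$.
\item[(b)] If $s>r_\G(P)$, there are $Q_N\in\C_N$ with $\PN(\mathcal A_s(Q_N))\to1$.
\item[(c)] If $x^{(N)}$ consists of the first $N$ terms of an i.i.d.\ sequence with law $P$, then $\Delta^{\rm alg}(x^{(N)})/N\to r_\G(P)$ almost surely.
\end{enumerate}
\end{theo}

\begin{coro}\label{cor:sc}
Let $0\le s<r_\G(P)$. There is $c>0$ such that, for all $N$, every distribution $R$ satisfying $R\le e^{sN}Q$ for some $Q\in\C_N$ has overlap at most $2e^{-cN}$ with $\PN$.
\end{coro}

\begin{proof}
For $s<s'<r_\G(P)$, the overlap is at most $\PN(\mathcal A_{s'}(Q))+e^{(s-s')N}$.
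\end{proof}

The corollary covers postselection on any event of probability at least $e^{-sN}$. It also covers communication. Suppose that the $m$ parties of a correlation scenario produce $R$ after an interactive public discussion of $b$ bits. If each party instead guesses the transcript at random, they produce a compatible $Q\ge2^{-mb}R$.

All of these statements have force only when $r_\G(P)>0$. The rest of the paper is about when this happens.

\section{The Inflation of Dependent Sources}\label{sec:infl}

\subsection{An example}

The \term{triangle scenario} has observed variables $A(U_1,U_2)$, $B(U_2,U_3)$ and $C(U_3,U_1)$. Discarding samples shows that $D_N\ge D_1$, but gives no growth in $N$. The usual way to obtain growth is to condition on earlier samples and apply the chain rule, as in Ref.~\cite{Piani}. This is unavailable here, since conditioning on an output correlates the two sources that produced it.

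In fact, collective models do outperform separate runs. Let $P$ be the law of three equal uniform bits. Take $U_1,U_2,U_3$ to be uniform bits, and let each party output the unique triple of even parity that agrees with the two bits it sees. There are four such triples, and each is output unanimously with probability $1/8$. Thus $D_2(P)\le\log2$. In the other direction, Finner's inequality $Q(a,b,c)^2\le Q_A(a)Q_B(b)Q_C(c)$~\cite{Finner} gives $D_N(P)\ge\frac N2\log2$. So $r_\G(P)=\frac12\log2$.

A single copy cannot attain this value. It would need uniform marginals and equality in Finner's inequality at both $000$ and $111$. By the equality conditions~\cite{Finner}, the events $\{A=0\}$ and $\{A=1\}$ would then be rectangles whose sides have probability $1/\sqrt2$, and two such rectangles intersect. Therefore $r_\G(P)<D_1(P)$.

Our task is to show that this advantage never brings the rate down to zero. Suppose that $(U_1,U_2,U_3)$ has a dependent law $\nu$. Independent copies of the three sources are of no use, as they may almost never fall in the support of $\nu$. Instead, we resample $U_1$ several times given $(U_2,U_3)$. We then resample $U_2$ given $U_3$ and \emph{all} the copies of $U_1$. Finally we resample $U_3$ given all the copies of the other two. Every triple $(U_1^i,U_2^j,U_3^k)$ then has law $\nu$.

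\subsection{An arbitrary number of sources}

Conditional resampling is the copy construction of Zhang and Yeung~\cite{ZY98}. Its iterations appear in work on Sidorenko's conjecture~\cite{Szegedy} and on parallel repetition~\cite{HHR}. The way we use it resembles the passage from small squashed entanglement to extendibility in Ref.~\cite{LW}.

Let $\nu$ and $q$ be two laws of a pair $(Y,V)$. Let $\nu'$ and $q'$ be the corresponding laws of $(Y^1,\dots,Y^n,V)$, where the $Y^i$ are conditionally independent copies of $Y$ given $V$. The chain rule gives
\begin{equation}\label{eq:copy}
D(\nu'\|q')=D(\nu_V\|q_V)+n\,\E_{\nu}D(\nu_{Y|V}\|q_{Y|V})\le nD(\nu\|q).
\end{equation}
The next lemma carries along a variable $W$ that is never copied. It will be needed in Section~\ref{sec:gen}.

\begin{lemma}\label{lem:infl}
Let $\nu$ be a law of $(W,U_1,\dots,U_L)$ and let $q=q_0\otimes q_1\otimes\dots\otimes q_L$. For every $n$ there is a joint law $\nu_n$ of $W$ and $\mathbf U=(U_l^i)_{l\in[L],i\in[n]}$ such that:
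\begin{enumerate}
\item[(i)] for every $\bi\in[n]^L$, the pair $(W,U^\bi)$ has law $\nu$, where $U^\bi=(U_1^{i_1},\dots,U_L^{i_L})$;
\item[(ii)] $D(\nu_n\,\|\,q_0\otimes q_1^{\otimes n}\otimes\dots\otimes q_L^{\otimes n})\le n^LD(\nu\|q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l=1,\dots,L$ in turn, replace $U_l$ by $n$ conditionally independent copies given all the other variables present. Retaining any one of these copies restores the preceding law, which proves (i). The same operations turn $q$ into the product law in (ii). By~\eqref{eq:copy}, each multiplies the relative entropy by at most $n$.
\end{proof}

Call $\bi$ and $\bj$ \term{disjoint} if $i_l\ne j_l$ for every $l$. The fraction of pairs that are not disjoint is at most $L/n$. For disjoint tuples, $W$, $U^\bi$ and $U^\bj$ are independent under the product law, so
\begin{equation}\label{eq:mi}
I_{\nu_n}(U^\bi;U^\bj\mid W)\le n^LD(\nu\|q).
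\end{equation}
The factor $n^L$ does not depend on the size of the sources. In particular, it does not depend on $N$.

\section{The Strong Converse for Correlation Scenarios}\label{sec:corr}

\begin{theo}\label{thm:corr}
Let $\G$ be a correlation scenario with $L$ latent variables. Let $P$ be at Euclidean distance $d>0$ from $\C_1$, and put
\[
c=\frac{d^{\,2L+4}}{8\,(5L)^L}.
\]
For every $N$, every $Q\in\C_N$ and every distribution $R$ on the same set,
\begin{equation}\label{eq:main}
D(R\|Q)+D(R\|\PN)\ge cN .
\end{equation}
In particular, $r_\G(P)\ge c$ and $\sum_x\sqrt{\PN(x)Q(x)}\le e^{-cN/2}$.
\end{theo}

\begin{proof}
We may assume that both relative entropies are finite. Write $Q$ as the law of $g(U)$, where $U$ has a product law $q$ and $g$ collects the deterministic responses. Put
\[
\nu(u)=q(u)\,\frac{R(g(u))}{Q(g(u))}.
\]
Under $\nu$ the output has law $R$, and $D(\nu\|q)=D(R\|Q)$. Apply Lemma~\ref{lem:infl} with trivial $W$, and set $X^\bi=g(U^\bi)$. For disjoint $\bi,\bj$, Eq.~\eqref{eq:mi} gives
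\[
D\big(\law(X^\bi,X^\bj)\,\|\,\PN\otimes\PN\big)=I(X^\bi;X^\bj)+2D(R\|\PN)\le\kappa N,
\]
where $\kappa N=n^LD(R\|Q)+2D(R\|\PN)$. Let $t$ be uniform on $[N]$ and independent of $\mathbf U$. By~\eqref{eq:super}, convexity and Pinsker's inequality, the law of $(X_t^\bi,X_t^\bj)$ is within total variation distance $\sqrt{\kappa/2}$ of $P\otimes P$.

We now follow Ref.~\cite{NW}. For fixed $t$ and $\mathbf U$, the distribution
\[
P_{t,\mathbf U}=n^{-L}\sum_{\bi}\delta_{X_t^\bi}
\]
belongs to $\C_1$: its latent variables are the independent uniform indices $i_1,\dots,i_L$. Define
\begin{equation}\label{eq:kernel}
\beta_P(x,y)=\langle\delta_x-P,\delta_y-P\rangle=\one[x=y]-P(x)-P(y)+\|P\|_2^2 .
\end{equation}
This function has mean zero under $P\otimes P$, is at most $2$, and takes its values in an interval of length $2$. Treating the disjoint pairs and the others separately, we find
\[
d^2\le\E\|P_{t,\mathbf U}-P\|_2^2=n^{-2L}\sum_{\bi,\bj}\E\,\beta_P(X_t^\bi,X_t^\bj)\le\frac{2L}n+\sqrt{2\kappa}.
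\]
Choose $n=\lceil4L/d^2\rceil$, so that $\kappa\ge d^4/8$. The uniform distribution is compatible, so $d\le1$ and $2\le n\le5L/d^2$. This proves~\eqref{eq:main}.

Taking $R=\PN$ gives the bound on $r_\G$. Taking $R$ proportional to $\sqrt{\PN Q}$, if that function is not zero, makes the left side of~\eqref{eq:main} equal to $-2\log\sum_x\sqrt{\PN(x)Q(x)}$.
\end{proof}

The event that separates $\PN$ from $Q$ depends on $Q$. This is unavoidable, because every point mass belongs to $\C_N$. Theorem~\ref{thm:rate}(c) supplies the corresponding statement that refers to no particular model.

\section{Unpacking Many Copies of a Causal Structure}\label{sec:gen}

\subsection{Structures without confounded paths}

When $v$ has observed parents, its $t$-th output can depend on their values in all $N$ samples. To extract a model of one sample, we need a response to each possible value of the parents in sample $t$. The responses of different vertices must also fit into a single table. The following lemma provides that table.

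For a string $W\in\Omega^N$ and a nonempty set $e\subseteq\Omega$, let $W^e$ be the string obtained by replacing every letter in $e$ with a blank.

\begin{lemma}[Unpacking]\label{lem:unpack}
Let $\mu$ be a distribution of full support on a finite set $\Omega$. For each $N$, let $S$ and $W\in\Omega^N$ be finitely-valued random variables with
\[
D\big(\law(S,W)\,\|\,\law(S)\otimes\mu^{\otimes N}\big)=o(N),
\]
and let $t$ be independent of them and uniform on $[N]$. For each nonempty $e\subseteq\Omega$, let $F_e$ be a function of $(t,S,W^e)$ with values in a finite set that does not depend on $N$.

Then there are a random tuple $(f_e)_e$ and a subsequence of $N$ along which, for every $j\in\Omega$, the law of $(F_e)_{e\ni j}$ given $W_t=j$ converges to the law of $(f_e)_{e\ni j}$.
\end{lemma}

This lemma is a relative of multiplayer parallel repetition~\cite{Expo}, and we claim no novelty for its consequences for games. We need the present form, which concerns entire conditional laws, so we prove it in Appendix~\ref{app:unpack}.

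\begin{theo}\label{thm:main}
If $\G$ has no confounded path, then $r_\G(P)=0$ if and only if $P$ is compatible with $\G$.
\end{theo}

\begin{proof}
A compatible $P$ clearly has rate zero. Conversely, suppose that $D_N(P)=o(N)$, and choose collective models with deterministic responses that attain $D_N(P)$.

\emph{Step 1: one district.} Fix a district $\sD$, and number its latent parents $1,\dots,L'$. Let $\sB$ be the set of observed vertices that are neither members nor descendants of $\sD$. There is no confounded path, so every observed parent of a vertex of $\sD$ lies in $\sB$. Call
\[
k(x_\sD\mid x_\sB)=\sum_u\prod_{l\le L'}q_l(u_l)\prod_{v\in\sD}q_v(x_v\mid x_{\pa(v)},u_{L_v})
\]
a \term{district kernel}. We claim that there is a district kernel $k_\sD$, on the alphabets of one sample, with
\begin{equation}\label{eq:district}
P(x_\sB,x_\sD)=P(x_\sB)\,k_\sD(x_\sD\mid x_\sB).
\end{equation}

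Let $\mu=P_\sB$ and let $\Omega$ be its support. Write $W$ and $Y$ for the strings observed on $\sB$ and $\sD$. In the collective model, $W$ is independent of $U=(U_1,\dots,U_{L'})$, and $Y=g(W,U)$. Define $\nu$ by drawing $(W,Y)$ from $P_{\sB\cup\sD}^{\otimes N}$ and then drawing $U$ from its conditional law in the model. With $q$ the product law of $U$,
\[
D(\nu\,\|\,\mu^{\otimes N}\otimes q)\le D(\nu\,\|\,Q_\sB\otimes q)=D(P_{\sB\cup\sD}^{\otimes N}\|Q_{\sB\cup\sD})=o(N).
\]
Fix $n$, apply Lemma~\ref{lem:infl}, and set $Y^\bi=g(W,U^\bi)$. Each pair $(W,Y^\bi)$ has law $P_{\sB\cup\sD}^{\otimes N}$. For disjoint $\bi,\bj$ we have $I(Y^\bi;Y^\bj|W)=o(N)$ by~\eqref{eq:mi}. It follows from~\eqref{eq:super} that
\begin{equation}\label{eq:pair}
\law(Y_t^\bi,Y_t^\bj\mid W_t=w)\longrightarrow P(\cdot|w)\otimes P(\cdot|w)\qquad(w\in\Omega).
\end{equation}

By Lemma~\ref{lem:infl}(ii), the hypothesis of Lemma~\ref{lem:unpack} holds with $S=\mathbf U$. For $v\in\sD$ and each value $p$ of its observed parents that occurs in $\Omega$, consider $e=\{w\in\Omega:w_{\pa(v)}=p\}$. The string $W^e$ determines the strings of the observed parents of $v$. We may therefore include in $F_e$ the array $(Y^\bi_{v,t})$, which is indexed by $\bi_{L_v}$ alone. Sets $e$ that do not arise in this way are given a constant $F_e$.

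The lemma yields a random table $\tau$ with entries $\tau_v(p,\bi_{L_v})$. For each $w\in\Omega$, the array with entries
\[
\tau(w,\bi)=\big(\tau_v(w_{\pa(v)},\bi_{L_v})\big)_{v\in\sD}
\]
has the limiting law of $(Y_t^\bi)_\bi$ given $W_t=w$. Complete the table arbitrarily at the remaining parent values. Then $k_\tau(\cdot|w)=n^{-L'}\sum_\bi\delta_{\tau(w,\bi)}$ is a district kernel. Using~\eqref{eq:kernel} for $P(\cdot|w)$, together with~\eqref{eq:pair}, we obtain
\[
\E_\tau\sum_{w\in\Omega}\mu(w)\,\|k_\tau(\cdot|w)-P(\cdot|w)\|_2^2\le\frac{2L'}n .
\]
Since $n$ is arbitrary and the set of district kernels is compact, Eq.~\eqref{eq:district} follows.

\emph{Step 2: assembling the districts.} For $\sD'\subseteq\sD$, let $k_{\sD'}$ be the marginal of $k_\sD$ on $\sD'$. It depends only on $x_{\sD'}$ and $x_{\pa(\sD')}$. Fix a topological order of the observed vertices. For $v\in\sD$, let $\sD_v$ consist of $v$ and its predecessors in $\sD$, and put $\mathsf M_v=(\sD_v\setminus\{v\})\cup\pa(\sD_v)$.

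In any model, the law of $v$ and its predecessors is a product of marginals of district kernels~\cite{TP}. The variable $x_v$ occurs only in the factor belonging to $\sD_v$. Hence every $Q\in\C_N$ makes $v$ independent of its other predecessors given $\mathsf M_v$. The relative entropy to a distribution obeying a conditional independence is at least the corresponding conditional mutual information. Therefore
\[
N\,I_P(X_v;X_{<v}\mid X_{\mathsf M_v})\le D_N(P)=o(N),
\]
and $P$ obeys the same independence. For $x$ in the support of $P$, Eq.~\eqref{eq:district} now gives
\[
P(x)=\prod_vP(x_v\mid x_{\mathsf M_v})=\prod_v\frac{k_{\sD_v}(x)}{k_{\sD_v\setminus\{v\}}(x)}=\prod_\sD k_\sD(x).
\]
The last expression is a compatible probability distribution. It agrees with $P$ on the support of $P$, so it equals $P$.
\end{proof}

For these structures, then, the inflation hierarchy of Ref.~\cite{NW} is complete for the many-copy problem too. Every distribution that it rejects is subject to Corollary~\ref{cor:sc}.

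\subsection{Structures with confounded paths}

An \term{instrument} for $v$ is an observed root whose only child is $v$. Let $\G^+$ be obtained from $\G$ by giving every observed vertex a new instrument. Note that $\G^+$ has a confounded path exactly when $\G$ does.

\begin{theo}\label{thm:dich}
Suppose that a structure has a confounded path whose first vertex has an instrument. Then, for suitable finite alphabets, there is an incompatible $P$ such that $\PN$ is within total variation distance $e^{-N/18}$ of $\C_N$ for all $N$.

Consequently, $r_{\G^+}(P)>0$ holds for all alphabets and all $P$ incompatible with $\G^+$ if and only if $\G$ has no confounded path.
\end{theo}

\begin{proof}
Let the path start at $v_0$, with instrument $X$, and stop it at its first return to the district of $v_0$. Its ends are joined by distinct vertices $v_0,v_1,\dots,v_k$ of that district, with consecutive vertices sharing a latent parent. None of them lies in the interior of the path.

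Write $A$ for the value of $v_0$ and $B_i$ for the value of $v_i$. Under $P$, the variables $X,A,B_1,\dots,B_{k-1}$ are independent, and all but $A$ are uniform on $\mathbb Z_3$. The variable $A$ equals a symbol $*$ with probability $1/2$ and is otherwise uniform on $\mathbb Z_3^2$. We set
\[
B_k=\begin{cases}X-\sum_{i<k}B_i&\text{if }A=*,\\0&\text{otherwise.}\end{cases}
\]
The interior vertices of the path equal $A$, and all remaining variables are constant.

Incompatibility follows from the argument behind Pearl's inequality~\cite{Pearl}. In any model, let $B_i^*$ be the value that $v_i$ takes when $A$ is forced to equal $*$. These values are jointly independent of $X$. If $X$ is uniform, then
\[
\Pr\Big(A=*,\ \sum_iB_i=X\Big)\le\Pr\Big(\sum_iB_i^*=X\Big)=\frac13 .
\]
Under $P$ the left side is $1/2$.

For the collective model, let $v_{i-1}$ and $v_i$ share an independent uniform key $\Lambda_i\in\mathbb Z_3^N$. For $0<i<k$, the vertex $v_i$ outputs $\Lambda_{i+1}-\Lambda_i$. The vertex $v_0$ chooses its starred positions by fair coin tosses. Each unstarred position offers two slots. In these slots $v_0$ lists, in order, the symbols $X_t+\Lambda_{1,t}$ for the starred positions $t$, and it fills unused slots at random. The path relays this string to $v_k$. That vertex outputs $X_t+\Lambda_{1,t}-\Lambda_{k,t}$ in starred positions and $0$ elsewhere.

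The key $\Lambda_1$ is uniform and independent of $(X,B_1,\dots,B_{k-1})$, so the contents of the slots are too. Given any set of at most $2N/3$ starred positions, the slots suffice and the output has exactly the law that it has under $\PN$. By Hoeffding's inequality, a larger set occurs with probability at most $e^{-N/18}$.

By Corollary~\ref{cor:sc} with $s=0$, this $P$ has rate zero. The converse implication in the last assertion is Theorem~\ref{thm:main}, applied to $\G^+$.
\end{proof}

Thus Pearl's instrumental inequality relies on the samples being processed separately, even when they are almost exactly independent. The next theorem identifies the constraint that survives. It is the entropic instrumental inequality $I(X;AB)\le H(A)$ of Ref.~\cite{Chaves14}.

\begin{theo}\label{thm:inst}
In the instrumental scenario, $r_\G(P)=\max\{0,\ I_P(X;AB)-H_P(A)\}$ for every $P$.
\end{theo}

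No comparable solution exists for all structures. Call a function $h$ on the subsets of $[k]$ \term{almost entropic} if it is a pointwise limit of functions $\alpha\mapsto H(V_\alpha)$, with $V_1,\dots,V_k$ finitely-valued and entropy measured in bits. Yashfe~\cite{Yashfe} proved that no algorithm decides, given $k$ and an integer-valued $h$, whether $h$ is almost entropic.

\begin{theo}\label{thm:undec}
From a monotone integer-valued $h$ with $h(\emptyset)=0$, one can compute a structure $\G$ with one latent variable and a rational distribution $P$ such that $r_\G(P)=0$ if and only if $h$ is almost entropic. By Yashfe's theorem, Many-Copy Causal Compatibility is therefore undecidable when the structure is part of the input.
\end{theo}

Both theorems are proved in Appendix~\ref{app:paths}.

\section{Conclusions}\label{sec:concl}

In a structure without confounded paths, incompatibility accumulates at a positive rate with every sample. An inflation test is formulated for one sample and for exactly independent sources, but a rejection extends much further. It excludes collective mechanisms, sublinear dependence among the sources and subexponentially rare postselection. Almost surely, it also excludes algorithmic explanations of the individual record with sublinear defect.

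A confounded path changes the picture, because its two ends can share a code while the path carries a message. In the instrumental scenario only an entropic constraint survives, and for general structures the problem is undecidable.

Two limitations remain. Our exponent is explicit only for correlation scenarios, and we do not know the best power of $d$ in Theorem~\ref{thm:corr}. Also, the necessity of the graphical condition uses an instrument. Some assumption of this kind is needed, since a structure with a confounded path can be compatible with every distribution.

\begin{openq}
Suppose that $r_\G(P)>0$ for every incompatible $P$, on all alphabets. Must $\G$ have the same compatible distributions as some structure without confounded paths?
\end{openq}

\appendix

\section{Proof of Lemma~\ref{lem:unpack}}\label{app:unpack}

We remove the variables $F_e$ one at a time, replacing each with a random function of variables attached to larger sets. The replacement is found by an energy argument with dual functions, as in hypergraph regularity~\cite{Tao}. Related gluing arguments for games appear in Refs.~\cite{HHR,BM,Expo}.

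Throughout, $N$ runs through an infinite set of integers, which we may shrink finitely many times. Alphabets of strings and laws of single letters do not depend on $N$. The index $t$ is uniform and independent of $S$ and of all strings.

\subsection{Strings that are nearly i.i.d.}

Say that a string $Y$ is \term{nearly $\rho$} if $D(\law(S,Y)\,\|\,\law(S)\otimes\rho^{\otimes N})=o(N)$.

\begin{lemma}\label{lem:near}
Let $Y$ be nearly $\rho$, let $V$ be obtained by applying a map $\psi$ to each letter of $Y$, and let $y$ be a letter with $\rho(y)>0$.
\begin{enumerate}
\item[(i)] The laws of $(t,S,V)$ given $Y_t=y$ and given $V_t=\psi(y)$ are at total variation distance $o(1)$.
\item[(ii)] Let $Y'$ be a conditionally independent copy of $Y$ given $(S,V)$. Then $(Y,Y')$ is nearly $\rho'$, where $\rho'(y_1,y_2)=\rho(y_1)\,\rho(y_2\mid\psi=\psi(y_1))$. For all functions $H(t,S,Y)$ and $g(t,S,V)$ with values in $[-1,1]$,
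\[
\E[Hg\mid Y_t=y]^2\le\E[H(t,S,Y)H(t,S,Y')\mid Y_t=Y'_t=y]+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:super}, the law of $Y_t$ tends to $\rho$. By the chain rule and~\eqref{eq:super},
\[
\E\,D\big(\law(Y_t\mid t,S,V)\,\|\,\rho(\cdot\mid\psi=V_t)\big)=o(1).
\]
Pinsker's inequality then shows that, uniformly in $|g|\le1$,
\[
\E\big[g\,\one[Y_t=y]\big]=\rho(y\mid\psi=\psi(y))\;\E\big[g\,\one[V_t=\psi(y)]\big]+o(1).
\]
Normalizing gives (i).

The first assertion of (ii) follows from~\eqref{eq:copy}. For the second, let $m=\E[H\one[Y_t=y]\mid t,S,V]$, which vanishes unless $V_t=\psi(y)$. By Cauchy--Schwarz,
\[
(\E[mg])^2\le\Pr(V_t=\psi(y))\,\E[m^2],\qquad
\E[m^2]=\E\big[H(t,S,Y)H(t,S,Y')\one[Y_t=Y_t'=y]\big].
\]
Divide by $\Pr(Y_t=y)^2$. Both this number and $\Pr(V_t=\psi(y))\Pr(Y_t=Y_t'=y)$ tend to $\rho(y)^2$, which proves the inequality.
\end{proof}

\subsection{Systems and their extensions}

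A \term{system} consists of $S$, a string $(W,Z)$ over $\Omega\times\mathcal Z$ that is nearly $\rho$, and a letter $z_*\in\mathcal Z$ such that $\rho(j,z_*)>0$ for every $j\in\Omega$. We write $\Pr_j$ and $\E_j$ for probability and expectation given $(W_t,Z_t)=(j,z_*)$. A variable is \term{$e$-local} if it is a function of $(t,S,Z,W^e)$. If $e\subseteq e'$, every $e'$-local variable is $e$-local.

An \term{extension} is a system obtained by adding components to the letters of $Z$, including $z_*$. The old components must keep their joint law with $(S,W)$, and also their single-letter law $\rho$. Lemma~\ref{lem:near}(i) has two consequences.
\begin{enumerate}
\item[(S1)] For $j,j'\in e$, the laws of $(t,S,Z,W^e)$ under $\Pr_j$ and $\Pr_{j'}$ differ by $o(1)$.
\item[(S2)] Passing to an extension changes the $\Pr_j$-law of the old tuple $(t,S,W,Z)$ by $o(1)$.
\end{enumerate}

\begin{lemma}\label{lem:approx}
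Fix a system, a nonempty $e\subsetneq\Omega$, an $e$-local variable $F$ with fixed finite range, and $\eta>0$. Along a subsequence there are
\begin{itemize}
\item an extension,
\item a finite tuple $h$ of variables with fixed finite ranges, each of which is $(e\cup\{l\})$-local in the extension for some $l\notin e$, and
\item a map $\varphi$, independent of $N$, from values of $h$ to distributions on the range of $F$,
\end{itemize}
with the following property. Writing $\xi_a=\one[F=a]-\varphi_a(h)$, we have for all $j\in e$ and all $a$
\begin{equation}\label{eq:approx}
\limsup_N\ \sup_{(g_l)}\Big|\E_j\Big[\xi_a\prod_{l\notin e}g_l\Big]\Big|\le\eta .
\end{equation}
Here each $g_l$ ranges over the $[-1,1]$-valued variables that are $\{j,l\}$-local in the original system.
\end{lemma}

\begin{proof}
Write $\Omega\setminus e=\{l_1,\dots,l_k\}$, put $\gamma=\eta^{2^k}$, and let $Z^\circ$ be the $Z$-string of the original system. Begin with that system, with $h$ empty and with any $\varphi$. At every stage the vector $\xi$ is $e$-local. After passing to a subsequence, the energy
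\[
\mathcal R=\lim_N\E_j\|\xi\|_2^2\in[0,2]
\]
exists, and by (S1) it does not depend on $j\in e$. We show that if~\eqref{eq:approx} fails, a further extension lowers $\mathcal R$ by at least $\gamma^2$. This can happen only finitely often.

Suppose, then, that along a subsequence $|\E_j[\xi_a\prod_l g_l]|>\eta$ for fixed $j$ and $a$.

\emph{The copies.} Let $Y=(W,Z)$ be the current string. For $s=0,\dots,k$ we construct a family $(Y^\sigma)$, indexed by $\sigma\in\{0,1\}^s$, whose members share $Z^\circ$. At stage $0$ the family consists of $Y$. At stage $s$ we take a conditionally independent copy of the whole family from stage $s-1$, given
\[
S,\qquad Z^\circ,\qquad (W^\sigma)^{\{j,l_s\}}\ \text{ for all }\sigma\in\{0,1\}^{s-1}.
\]
The old members receive the last index $0$ and the new ones the last index $1$. Thus $Y^{0\dots0}=Y$. By Lemma~\ref{lem:near}(ii), the family at stage $s$, viewed as one string, is nearly $\rho_s$ for some law $\rho_s$.

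For $i\in\Omega$, define letters recursively by $y_0(i)=(i,z_*)$ and
\[
y_s(i)=\begin{cases}(y_{s-1}(i),\,y_{s-1}(i))&\text{if }i\ne l_s,\\(y_{s-1}(l_s),\,y_{s-1}(j))&\text{if }i=l_s.\end{cases}
\]
Every entry of $y_{s-1}(l_s)$ is $(l_s,z_*)$, and every entry of $y_{s-1}(j)$ is $(j,z_*)$. So in both cases the two halves agree on the data held fixed at stage $s$. By induction, $\rho_s(y_s(i))>0$.

\emph{The correlation.} A superscript $\sigma$ on a function will mean evaluation at $(t,S,Y^\sigma)$. Put
\[
c_s=\E\Big[\prod_{\sigma\in\{0,1\}^s}\Big(\xi_a^\sigma\prod_{p>s}g_{l_p}^\sigma\Big)\ \Big|\ (Y_t^\sigma)_\sigma=y_s(j)\Big].
\]
The factor $\prod_\sigma g^\sigma_{l_s}$ in $c_{s-1}$ depends only on $t$ and on the data held fixed at stage $s$. Lemma~\ref{lem:near}(ii) therefore gives $c_s\ge c_{s-1}^2-o(1)$. Since $|c_0|>\eta$, we conclude that $c_k\ge\gamma-o(1)$.

\emph{The extension.} Stage $s$ preserves the positions of all letters other than $j$ and $l_s$. Hence the positions of each letter of $e\setminus\{j\}$ are the same in all the strings $W^\sigma$. Before stage $s$, all members also agree on the positions of $l_s$. The same is then true within the copied family, which has the same law. So the set of positions of $l_s$ in $W^\sigma$ depends only on $\sigma_s$. Call it $T_s^{\sigma_s}$.

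Let $Z'$ consist of all the strings $Z^\sigma$ and of the indicator strings of $T_1^1,\dots,T_k^1$. Put $z_*'=(z_*,\dots,z_*,0,\dots,0)$. The strings $(W,Z')$ and $(Y^\sigma)_\sigma$ determine each other letter by letter, and $(i,z'_*)$ corresponds to $y_k(i)$ for every $i\in\Omega$. Thus $(S,W,Z')$, with the letter $z_*'$, is an extension.

The string $(W^\sigma)^e$ is determined by $T_1^{\sigma_1},\dots,T_k^{\sigma_k}$. If $\sigma_s=1$, it is therefore a function of $Z'$ and $W^{e\cup\{l_s\}}$. In that case $F^\sigma$ and $h^\sigma$ are $(e\cup\{l_s\})$-local in the extension. So the tuple $h'=(h,(F^\sigma,h^\sigma)_{\sigma\ne0})$ has the required form.

\emph{The energy.} The product $\Gamma=\prod_{\sigma\ne0}\xi_a^\sigma$ is a fixed function of $h'$. It satisfies $|\Gamma|\le1$, and in the extension $\E_j[\xi_a\Gamma]=c_k$. Let $\varphi'(h')$ be the Euclidean projection of $\varphi(h)+\gamma\Gamma\delta_a$ onto the probability simplex. Projection cannot increase the distance to $\delta_F$, so the new residual obeys
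\[
\|\xi'\|_2^2\le\|\xi\|_2^2-2\gamma\,\xi_a\Gamma+\gamma^2 .
\]
Taking $\E_j$ and using (S2), we obtain $\mathcal R'\le\mathcal R-\gamma^2$.
\end{proof}

\subsection{The induction}

Let $\mathcal E$ be a nonempty family of nonempty subsets of $\Omega$ that is closed under taking supersets. We prove the following statement by induction on $|\mathcal E|$.

\begin{quote}
In any system, let $F_e$ be $e$-local with fixed finite range, for each $e\in\mathcal E$. Suppose that for every $j$ the $\Pr_j$-law of $(F_e)_{e\ni j}$ converges to a law $\lambda_j$. Then the $\lambda_j$ are marginals of one distribution.
\end{quote}

Lemma~\ref{lem:unpack} is the case of trivial $Z$, after passing to a subsequence on which these laws converge. For $\mathcal E=\{\Omega\}$ the statement follows from (S1).

Otherwise choose a minimal $e\in\mathcal E$, fix $\eta>0$, and apply Lemma~\ref{lem:approx} to $F_e$. Append each component of $h$ to the appropriate variable $F_{e\cup\{l\}}$, and pass to a subsequence on which the enlarged laws converge. Apply the induction hypothesis to the extension and to $\mathcal E\setminus\{e\}$. It gives a joint law for $h$ and $(f_{e'})_{e'\ne e}$. Complete this to a law $\theta$ by drawing $f_e$ from $\varphi(h)$.

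If $j\notin e$, the relevant marginal of $\theta$ is $\lambda_j$, by (S2). Now let $j\in e$. By minimality, every other $e'\in\mathcal E$ that contains $j$ also contains some $l\notin e$. The variable $F_{e'}$ is then $\{j,l\}$-local in the original system. Hence the indicator $\one_b$ that these variables take a prescribed tuple of values $b$ is a product of the kind appearing in~\eqref{eq:approx}. Moreover, every component of $h$ is attached to a set containing $j$. Therefore
\[
\theta(a,b)=\lim_N\E_j[\varphi_a(h)\one_b],\qquad
|\lambda_j(a,b)-\theta(a,b)|=\lim_N|\E_j[\xi_a\one_b]|\le\eta .
\]
Discard $h$. What remains of $\theta$ lies in a simplex that does not depend on $\eta$. Any limit point as $\eta\to0$ has the marginals $\lambda_j$. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Write $r=r_\G(P)$ and $\mathcal X=\prod_v\mathcal X_v$.

\emph{(a)} Let $T$ be the channel that independently replaces each letter of a string by a uniform letter with probability $\epsilon$. Given a model of $Q$, let every vertex apply $T$ to each string it receives from an observed parent, use its old response, and apply $T$ to the result. This defines $Q'\in\C_N$. Let $M$ be the total number of uses of $T$, which depends only on $\G$. If $x$ and $y$ differ in $\ell$ samples, then
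\[
Q'(y)\ge Q(x)\Big[(1-\epsilon)^N(\epsilon/|\mathcal X|)^\ell\Big]^M .
\]
If $\PN(x)>0$, then also $\PN(y)\le\PN(x)\,p_{\min}^{-\ell}$, where $p_{\min}$ is the least nonzero probability of $P$.

Suppose that $\PN(\mathcal A_s(Q))>e^{-cN}$. Marton's transportation inequality~\cite{Marton} couples $x\sim\PN(\cdot\mid\mathcal A_s(Q))$ with $y\sim\PN$ so that $\E\,\ell\le N\sqrt{c/2}$. Consequently
\[
r\le\frac{D(\PN\|Q')}N\le s+M\log\frac1{1-\epsilon}+\sqrt{\frac c2}\Big(M\log\frac{|\mathcal X|}\epsilon+\log\frac1{p_{\min}}\Big).
\]
Choosing first $\epsilon$ and then $c$ small enough makes the right side less than $r$. This contradiction proves (a).

\emph{(b)} Choose $N_0$ and $Q\in\C_{N_0}$ with $D(P^{\otimes N_0}\|Q)<sN_0$. Use $Q$ independently on consecutive blocks, and use uniform outputs on the remaining samples. The law of large numbers gives (b).

\emph{(c)} Define
\[
\mathfrak m(u,x)=\exp\Big(-\sum_lK(u_l)-\sum_vK(x_v\mid x_{\pa(v)},u_{L_v})\Big),\qquad\mathfrak m(x)=\sum_u\mathfrak m(u,x).
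\]
By Kraft's inequality, each factor is a subnormalized conditional distribution. So on $\mathcal X^N$ we have $\mathfrak m\le Q_N$ for some $Q_N\in\C_N$. The integer $k=\lfloor-\log\mathfrak m(x)\rfloor$ is nonnegative and is $O(N)$, as one sees by taking empty strings $u_l$.

Given $x$ and $k$, the function $u\mapsto e^k\mathfrak m(u,x)$ is lower semicomputable and has mass at most one. For other values of $k$, we stop the enumeration before the mass exceeds one. The conditional coding theorem~\cite{LV} now gives
\[
K(u,x)\le K(x)-k-\log\mathfrak m(u,x)+O(\log N),
\]
uniformly in $u$. Describing $x$ by its type and its rank in the type class gives $K(x)\le-\log\PN(x)+O(\log N)$. Hence
\[
\Delta^{\rm alg}(x)\ge\log\frac{\PN(x)}{Q_N(x)}-O(\log N).
\]
By (a) and the Borel--Cantelli lemma, $\liminf\Delta^{\rm alg}(x^{(N)})/N\ge r$ almost surely.

For the upper bound, fix $s>r$ and take the block model $q$ from (b). Perturb it so that all its probabilities are positive and rational. For each of $b$ observed blocks, draw latent values from $q(u|x)$, and let $\nu$ be the resulting joint law of one block. Shannon coding of each factor gives
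\[
-\log\mathfrak m(u,x)\le-\log q^{\otimes b}(u,x)+O(\log b).
\]
By Kraft's inequality and Borel--Cantelli, almost surely $K(u,x)\ge-\log\nu^{\otimes b}(u,x)-2\log b$ for all large $b$. Subtracting gives
\[
\Delta^{\rm alg}(x)\le\log\frac{P^{\otimes bN_0}(x)}{Q^{\otimes b}(x)}+O(\log b).
\]
An incomplete final block affects only the error term. The strong law of large numbers yields $\limsup\Delta^{\rm alg}(x^{(N)})/N\le s$ almost surely. \qed

\section{Proofs of Theorems~\ref{thm:inst} and~\ref{thm:undec}}\label{app:paths}

\begin{proof}[Proof of Theorem~\ref{thm:inst}]
For strings $X,A,B$ with law $\PN$, Eq.~\eqref{eq:defect} reads $\Delta=I(X;U)+I(X;B|AU)$. Hence
\[
N\,I_P(X;AB)\le I(X;U)+I(X;A|U)+I(X;B|AU)\le\Delta+N\,H_P(A).
\]
Together with~\eqref{eq:var}, this is the lower bound.

For the upper bound we use a random codebook, as in channel synthesis~\cite{Cuff}. Fix a joint type $\tau$. Let $\mathcal T$ be its type class, and let $\mathcal T_X,\mathcal T_A,\mathcal T_{AB}$ be the marginal type classes. A uniform element of $\mathcal T_{AB}$ completes a given $x\in\mathcal T_X$ to an element of $\mathcal T$ with probability
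\[
p=\frac{|\mathcal T|}{|\mathcal T_X||\mathcal T_{AB}|}.
\]
Let $U$ be a list of $M=\lceil1/(2p)\rceil$ independent uniform elements of $\mathcal T_{AB}$, and let $X$ be uniform on $\mathcal T_X$. The vertex $A$ selects the first entry that completes its input, and outputs the first component of that entry. The vertex $B$ chooses uniformly among the entries with this first component, and outputs the second component. If no suitable entry exists, the output is arbitrary.

Fix $(x,a,b)\in\mathcal T$. On input $x$, the probability that entry $i$ equals $(a,b)$ and is selected is $(1-p)^{i-1}/|\mathcal T_{AB}|\ge1/(2|\mathcal T_{AB}|)$. Given this event, any other entry has first component $a$ with probability at most $2/|\mathcal T_A|$. Here we use that $p<1/2$ whenever $M\ge2$. By Jensen's inequality, $B$ chooses entry $i$ with probability at least $(1+2M/|\mathcal T_A|)^{-1}$. Summing over $i$, the model gives $(x,a,b)$ probability at least
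\[
\frac1{4|\mathcal T|\,(1+2M/|\mathcal T_A|)} .
\]

Now let $U$ contain a list for every type, and let each of the three observed vertices guess the type uniformly. This costs a factor polynomial in $N$. We have $\PN(x,a,b)\le1/|\mathcal T|$ and $\log(M/|\mathcal T_A|)=N(I_\tau(X;AB)-H_\tau(A))+O(\log N)$. Hence, uniformly over all strings,
\[
\log\frac{\PN(x,a,b)}{Q(x,a,b)}\le N\max\{0,\,I_\tau(X;AB)-H_\tau(A)\}+O(\log N).
\]
Under $\PN$ the type converges to $P$, so taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
The construction is in the spirit of the network codes of Chan and Grant~\cite{CG}. In this proof, entropies and logarithms are in bits. Put $h_0=h([k])$.

There is an observed root $S$ with $h_0$ bits, and a latent variable $U$ that is a parent of all the other observed vertices. The children of $S$ are:
\begin{itemize}
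\item $E_i$, with $h(\{i\})$ bits, for $i\in[k]$;
\item $W_\alpha$, with $h(\alpha)$ bits, and $M_\alpha$, with $h_0-h(\alpha)$ bits, for each nonempty $\alpha\subseteq[k]$.
\end{itemize}
Write $E_\alpha=(E_i)_{i\in\alpha}$. For each $\alpha$ there are two more vertices: $E'_\alpha$, whose observed parent is $W_\alpha$, and $S'_\alpha$, whose observed parents are $E_\alpha$ and $M_\alpha$. Under $P$, the root $S$ and its children are independent and uniform, while $E'_\alpha=E_\alpha$ and $S'_\alpha=S$.

For any $\nu$ with observed marginal $\PN$, Eq.~\eqref{eq:defect} gives
\begin{equation}\label{eq:net}
\Delta(\nu)\ge I(S;U)+\sum_\alpha\big[H(E_\alpha|W_\alpha U)+H(S|E_\alpha M_\alpha U)\big].
\end{equation}
Equality holds if the children of $S$ are functions of $(S,U)$.

Suppose that $r_\G(P)=0$, and choose $\nu$ with $\Delta(\nu)=o(N)$. Then $H(E_\alpha|U)\le Nh(\alpha)+o(N)$. Also
\[
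Nh_0-o(N)\le H(S|U)\le H(E_\alpha|U)+N(h_0-h(\alpha))+o(N).
\]
So $H(E_\alpha|U)/N\to h(\alpha)$. The almost entropic functions form a closed convex cone~\cite{ZY97}, and hence $h$ is almost entropic.

Conversely, let $h$ be almost entropic and fix $\epsilon>0$. Choose a distribution whose entropy function is within $\epsilon$ of $h$, and a type of length $N$ that approximates it. For large $N$, the projections $\mathcal T_\alpha$ of the type class $\mathcal T$ satisfy $|\log|\mathcal T_\alpha|-Nh(\alpha)|\le2\epsilon N$. The uniform law on $\mathcal T$ projects to the uniform law on each $\mathcal T_\alpha$.

Let $U$ be independent of $S$ and consist of independent, uniformly random functions. One of them maps $S$ to an element $V\in\mathcal T$. The others map $V_i$ to $E_i$, $V_\alpha$ to $W_\alpha$, and $S$ to $M_\alpha$. Set $E_\alpha'=E_\alpha$ and $S'_\alpha=S$. The observed marginal is then exactly $\PN$.

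If $f:\mathcal Y\to\mathcal W$ is a uniformly random function independent of $Y$, then
\[
H(Y\mid f,f(Y))\le\log\E\,|f^{-1}(f(Y))|\le\log(1+|\mathcal Y|/|\mathcal W|).
\]
The map from $S$ to $(V_\alpha,M_\alpha)$ is also uniformly random. So each of $H(V_i|E_iU)$, $H(V_\alpha|W_\alpha U)$ and $H(S|V_\alpha M_\alpha U)$ is at most $1+2\epsilon N$. Since $E_\alpha$ is a function of $(V_\alpha,U)$, each bracket in~\eqref{eq:net} is at most $(k+2)(1+2\epsilon N)$. By~\eqref{eq:var}, $r_\G(P)\le2^{k+1}(k+2)\epsilon$, and $\epsilon$ was arbitrary.

Finally, a function that is not monotone, or has $h(\emptyset)\ne0$, is never almost entropic. Excluding such functions therefore does not affect undecidability.
\end{proof}

\end{document}
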